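# Weakly supervised identifiability from the direction of interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Brehmer, de Haan, Lippe and Cohen showed that data pairs recorded before and after unknown perfect interventions determine a latent causal model, up to relabelling and elementwise reparameterization. We give a short proof of this theorem from one elementary lemma. Away from the diagonal, the support of the pair distribution has two connected components for each causal variable, one where an intervention raised it and one where it lowered it. The conditional probability of the second component, given the first observation, is the causal variable itself up to an increasing transformation. The proof computes no densities or derivatives and needs no classification of measure-preserving maps. We also show that one condition used in the original proof, equality of the decoder images, has to be part of the statement.

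## 1 Introduction

Causal variables are often seen only through an unknown nonlinear decoder, and observational data cannot tell them apart from mixtures of them. Brehmer et al. [1] found that paired data can. Each pair shows one system before and after a perfect intervention on an unknown variable, with the noise of the other variables held fixed. The distribution of these pairs determines the causal variables, the noise variables, the graph and the mechanisms.

Their proof studies the map between the latent spaces of two models. It classifies the differentiable measure-preserving maps of an interval and deduces a rigidity lemma for families of such maps. Using string diagrams, it applies that lemma to the causal variables, shows that ancestry is preserved, and then applies the lemma again to the noise.

In this work, we read the causal variables directly off the data distribution. An intervention on $z_i$ replaces it by an independent draw, so the larger $z_i$ is, the more likely the intervention is to lower it:

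$$
P(z_i \text{ is targeted and lowered}\mid x)=q_i\,F_i(z_i).
$$

Here $x$ is the first observation, $q_i$ is the probability of targeting $z_i$, and $F_i$ is the distribution function of the new value. The event on the left appears to depend on the model. However, it is a connected component of the support of the data with the diagonal removed. All models that fit the data therefore share this event, and so they share $z_i$.

## 2 Related work

The setting and the theorem are due to Brehmer et al. [1], as is the idea of separating interventions by their supports. They also observe that an intervention changes only the targeted coordinate of the *noise encoding* (their Appendix C.1). They use this fact to design a learning algorithm. We rederive it and use it for identifiability. Locatello et al. [2] earlier treated independent factors, and our handling of the noise variables is a simple instance of their principle that shared coordinates force disentanglement. Other results for paired data identify blocks of variables [3, 4] or abstractions of the causal model [5].

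The closest later work is by Cao et al. [6], who study labelled environments with hidden sets of targets. Their Proposition 4.5 covers one labelled atomic environment per variable, for $C^2$ models with positive densities. They first identify the noise coordinates through a minimum-weight code, using a Jacobian and triangularity argument. In those coordinates they normalize and integrate density ratios, obtaining conditional distribution functions that are monotone in the causal variables. They then read the graph from the inverse solution map. Two ingredients of our proof thus already appear in their work: recovering $z_i$ as $F_i(z_i)$, and the criterion for edges. More generally, inverting a monotone mechanism with a conditional distribution function is a classical technique [7, 8].

To our knowledge, the new ingredient here is that connected components reveal both the target and the *direction* of an intervention. This expresses $F_i(z_i)$ as the conditional probability of an observable event, with no labels, no densities and no prior recovery of the noise.

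## 3 Identifiability of latent causal models from intervention directions

### 3.1 Setup

We use the real-valued models of Ref. [1] and write $[n]=\{1,\dots,n\}$.

**Definition 1 (Latent causal model, LCM).** An LCM $\mathcal M$ on an observation space $\mathcal X$ has the following parts.

- A directed acyclic graph on $[n]$, with parent sets $\mathrm{pa}_i$.
- Independent real noise variables $\epsilon_i$, whose laws $p_i$ have full support and continuous densities.
- Mechanisms $z_i=f_i(\epsilon_i;z_{\mathrm{pa}_i})$. Each $f_i(\cdot\,;z_{\mathrm{pa}_i})$ is a diffeomorphism of $\mathbb R$, and the solution map $s:\epsilon\mapsto z$ is a diffeomorphism of $\mathbb R^n$. The law of $z$ is faithful, meaning that conditional independence implies $d$-separation.
- A decoder $g:\mathbb R^n\to\mathcal X$, which is a diffeomorphism onto its image.
- For each $i$, a perfect intervention, given by a diffeomorphism $\tilde f_i$ of $\mathbb R$ and chosen with probability $q_i>0$. The empty intervention has the remaining probability.

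Two LCMs are *equivalent*, $\mathcal M\sim\mathcal M'$, if all these parts agree after a relabelling and elementwise diffeomorphisms of the causal and noise variables. Appendix A.1 spells this out.

**Definition 2 (Weakly supervised distribution).** Independently draw the noise $\epsilon$, a second copy $\eta$ of it, and a target $I\in\{\emptyset,\{1\},\dots,\{n\}\}$ with $P(I=\{i\})=q_i$. Put $x=g(s(\epsilon))$ and $w_i=\tilde f_i(\eta_i)$. If $I=\emptyset$, put $\tilde x=x$. If $I=\{i\}$, put $\tilde x=g(\tilde z)$, where

$$
\tilde z_i=w_i,\qquad \tilde z_j=f_j(\epsilon_j;\tilde z_{\mathrm{pa}_j})\quad(j\ne i). \tag{1}
$$

The weakly supervised distribution $p_{\mathcal M}$ is the law of $(x,\tilde x)$. The target $I$ is not observed.

### 3.2 Identifiability result

**Theorem 1 (Brehmer et al. [1]).** *For LCMs $\mathcal M,\mathcal M'$ on the same observation space, the following are equivalent:*

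1. *$p_{\mathcal M}=p_{\mathcal M'}$, and the decoders have the same image.*
2. *$\mathcal M\sim\mathcal M'$.*

Ref. [1] does not list equality of the images in statement 1, but infers it from $p_{\mathcal M}=p_{\mathcal M'}$ at the start of the proof. That inference is valid when both images are closed in $\mathcal X$, for instance when the decoders are onto, because each image is then the support of $x$. In general the inference fails, and so does the theorem without this condition (Appendix B). Equivalent models always have equal images, so Theorem 1 covers every case in which the original conclusion holds.

The complete proof is in Appendix A.2. The direction $1\Rightarrow2$ has three steps:

1. The off-diagonal support has $2n$ connected components, paired up by exchanging $x$ and $\tilde x$. This matches the interventions of the two models.
2. The conditional probabilities of the components determine the causal variables. The components themselves determine the noise variables.
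3. The relation between these two sets of variables determines the graph and the mechanisms.

As an illustration, let $z_1=\epsilon_1$ and $z_2=z_1+\epsilon_2$, with $g$ the identity. A nonzero displacement $\tilde x-x$ lies on one of four rays, with directions $\pm(1,1)$ and $\pm(0,1)$. These rays give the four components. Given $x$, the direction $(0,-1)$ has probability $q_2F_2(z_2)$, which singles out $z_2$, rather than $\epsilon_2$, as a causal variable.

## 4 Discussion

Where does the saving come from? The table compares how each part of the model is identified. The entries for Ref. [6] follow the outline in its main text, whose tools are designed for the broader problem of multiple targets.

| | Brehmer et al. [1] | Cao et al. [6] | This proof |
|---|---|---|---|
| Grouping pairs by intervention | supports overlap in null sets | supplied by labels | connected components |
| Causal variables | two lemmas on measure-preserving maps, string diagrams | integrated density ratios in the recovered noise coordinates | conditional probability of a component |
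| Noise variables | ancestry, then rigidity again | minimum code, Jacobian, triangularity | immediate from the components |
| Graph | ancestors, then parents | inverse solution map | inverse solution map |

In our proof, the first three rows all come from Lemma 1. That lemma also shows what the two main assumptions are for. Real-valued variables give an intervention a direction, and perfect interventions make the probability of that direction depend on the targeted variable alone.

## Appendix A: Identifiability result

### A.1 Definitions

The following is the notion of isomorphism in Ref. [1], with its commuting diagrams written as equations.

**Definition 3 (Equivalence).** We write $\mathcal M\sim\mathcal M'$ if there are a bijection $i\mapsto i'$ between their nodes and diffeomorphisms $\varphi_i,h_i,\tilde h_i$ of $\mathbb R$ such that, with $\varphi(z)_{i'}=\varphi_i(z_i)$, the following hold for all $i$:

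- **(E1)** $\mathrm{pa}'_{i'}=\{j':j\in\mathrm{pa}_i\}$.
- **(E2)** $\varphi_i(f_i(t;z_{\mathrm{pa}_i}))=f'_{i'}(h_i(t);\varphi(z)_{\mathrm{pa}'_{i'}})$ for all $t$ and $z$.
- **(E3)** $\varphi_i\circ\tilde f_i=\tilde f'_{i'}\circ\tilde h_i$.
- **(E4)** Both $h_i$ and $\tilde h_i$ push $p_i$ forward to $p'_{i'}$.
- **(E5)** $q_i=q'_{i'}$.
- **(E6)** $g=g'\circ\varphi$.

Composing and inverting these maps shows that $\sim$ is an equivalence relation.

**Coordinates.** Let $X=g(\mathbb R^n)$. A point $x\in X$ has causal coordinates $z=g^{-1}(x)$ and noise coordinates $e=s^{-1}(z)$. Each system identifies $X$ with $\mathbb R^n$, and the two are related by

$$
z_i=f_i(e_i;z_{\mathrm{pa}_i}). \tag{2}
$$

We write $\tilde z,\tilde e$ for the coordinates of a second point $\tilde x$. Since $z_{\mathrm{pa}_i}$ does not depend on $e_i$, the value $f_i(t;z_{\mathrm{pa}_i})$ is obtained by setting the $i$-th entry of $s^{-1}(z)$ to $t$ and applying $s_i$. In particular, $f_i$ is jointly continuous.

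**Distribution functions.** Let $F_i$ be the distribution function of $w_i$. As $w_i$ has full support and no atoms, $F_i$ is an increasing homeomorphism $\mathbb R\to(0,1)$.

**Moves.** Let $A_i\subset X^2$ be the set of pairs whose noise coordinates differ in entry $i$ and nowhere else. Put

$$
A_i^-=A_i\cap\{\tilde z_i<z_i\},\qquad A_i^+=A_i\cap\{\tilde z_i>z_i\}.
$$

Finally, let $\Delta$ be the diagonal of $X^2$, and let $S$ be the support of $p_{\mathcal M}$ in $X^2$.

### A.2 Identifiability proof

**Lemma 1.** *We have $A_i=A_i^-\cup A_i^+$, and the $2n$ sets $A_i^\pm$ are the connected components of $S\setminus\Delta$. Moreover, $p_{\mathcal M}(A_i)=q_i$ and, almost surely,*

$$
P\big((x,\tilde x)\in A_i^-\mid x\big)=q_i\,F_i(z_i). \tag{3}
$$

*Proof.* For $x\in X$ and $w\in\mathbb R$, there is exactly one point $\tilde x=T_i(x,w)$ with $\tilde z_i=w$ and $\tilde e_j=e_j$ for all $j\neq i$. Indeed, by (2) these conditions read

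$$
\tilde z_i=w,\qquad \tilde z_j=f_j(e_j;\tilde z_{\mathrm{pa}_j})\quad(j\ne i),
$$

and they are solved by substitution in topological order. This also shows that $T_i$ is continuous. By uniqueness, $T_i(x,z_i)=x$.

Thus $(x,w)\mapsto(x,T_i(x,w))$ is a continuous bijection from $X\times\mathbb R$ onto the closed set $\{\tilde e_j=e_j\text{ for all }j\ne i\}=A_i\cup\Delta$. It sends

$$
\{w<z_i\},\quad\{w=z_i\},\quad\{w>z_i\}\qquad\text{onto}\qquad A_i^-,\quad\Delta,\quad A_i^+ .
$$

Hence $A_i=A_i^-\cup A_i^+$. Each $A_i^\pm$ is nonempty and connected, being the continuous image of a half-space in the coordinates $(z,w)$.

Given $I=\{i\}$, Eq. (1) says that $\tilde x=T_i(x,w_i)$. As $(x,w_i)$ has full support in $X\times\mathbb R$, the pair then has support $A_i\cup\Delta$. Given $I=\emptyset$, the pair lies in $\Delta$. So $S\setminus\Delta$ is the disjoint union of the sets $A_i^\pm$. Each is open in this union, where it is cut out by $\tilde e_i\ne e_i$ and $\pm(\tilde z_i-z_i)>0$. They are therefore its connected components.

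Finally, the random pair lies in $A_i$ exactly when $I=\{i\}$ and $w_i\ne z_i$, and in $A_i^-$ exactly when $I=\{i\}$ and $w_i<z_i$. Both probabilities follow because $I$, $w_i$ and $x$ are independent and $w_i$ has no atoms. ∎

**Proof of Theorem 1.**

"$2\Rightarrow1$": The images agree by (E6). Put $\epsilon'_{i'}=h_i(\epsilon_i)$, $\eta'_{i'}=\tilde h_i(\eta_i)$ and $I'=\{i':i\in I\}$. By (E4) and (E5), these have the joint law that Definition 2 requires for $\mathcal M'$. By (E1)–(E3), $\varphi(z)$ and $\varphi(\tilde z)$ solve the resulting equations of $\mathcal M'$ before and after the intervention. By (E6), both models then output the same pair.

"$1\Rightarrow2$": The models share $X$ and $S$. Each $x\in X$ now has coordinates $z,e$ from $\mathcal M$ and $z',e'$ from $\mathcal M'$. The coordinate changes $z\mapsto z'$ and $e\mapsto e'$ are diffeomorphisms.

**Step 1: Interventions matched.** By Lemma 1, the sets $A_i^\pm$ and the sets $A_k'^{\pm}$ are two lists of the components of $S\setminus\Delta$. In both lists, exchanging $x$ and $\tilde x$ keeps the index and reverses the sign. So the lists agree up to a bijection of indices and one sign for each index.

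Relabelling $\mathcal M'$, or replacing a variable $z'_i$ by $-z'_i$ throughout, gives an equivalent LCM with the same data pairs. The second operation exchanges $A_i'^+$ and $A_i'^-$. We may therefore assume that

$$
A_i^\pm=A_i'^{\pm}\quad\text{for all } i,
$$

and verify Definition 3 with $i'=i$. Condition (E5) holds because $q_i=p_{\mathcal M}(A_i)=q'_i$.

**Step 2: Variables matched.** The left side of (3) is now the same in both models, so

$$
F_i(z_i)=F'_i(z'_i)
$$

almost surely. Both sides are continuous and $x$ has full support, so this holds on all of $X$. Hence $z'_i=\varphi_i(z_i)$ with $\varphi_i=(F'_i)^{-1}\circ F_i$, which is (E6).

Changing a single coordinate $e_j$ with $j\ne i$ gives a pair in $A_j=A'_j$, and so leaves $e'_i$ unchanged. Hence $e'_i=h_i(e_i)$ for some function $h_i$.

The maps $\varphi_i$ and $h_i$ are diffeomorphisms, since they are the components of elementwise diffeomorphisms of $\mathbb R^n$. Define $\tilde h_i=(\tilde f'_i)^{-1}\circ\varphi_i\circ\tilde f_i$, so that (E3) holds. Under the common law of $x$ we have $e_i\sim p_i$ and $e'_i\sim p'_i$, which gives (E4) for $h_i$. The variable $\varphi_i(w_i)$ has distribution function $F_i\circ\varphi_i^{-1}=F'_i$, which gives (E4) for $\tilde h_i$.

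**Step 3: Graph and mechanisms matched.** View $e_i=f_i(\cdot\,;z_{\mathrm{pa}_i})^{-1}(z_i)$ as a function of $z$. For $j\neq i$,

$$
j\in\mathrm{pa}_i\iff e_i\text{ is not constant in }z_j. \tag{4}
$$

The implication "$\Leftarrow$" is clear. For "$\Rightarrow$", suppose that $e_i$, and hence $f_i$, is constant in a parent $z_j$. Since $\epsilon_i$ is independent of $z_{\mathrm{pa}_i}$, the variables $z_i$ and $z_j$ are then independent given the other parents of $i$. Adjacent nodes are never $d$-separated, so this contradicts faithfulness.

The right side of (4) is unaffected by elementwise bijections of $z$ and $e$. By Step 2 the two graphs therefore agree, which is (E1). Applying (2) in both models now gives

$$
\varphi_i\big(f_i(e_i;z_{\mathrm{pa}_i})\big)=z'_i=f'_i\big(h_i(e_i);\varphi(z)_{\mathrm{pa}_i}\big).
$$

As $z$ ranges over $\mathbb R^n$, the argument $(e_i,z_{\mathrm{pa}_i})$ takes every value. This proves (E2), and so $\mathcal M\sim\mathcal M'$. ∎

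## Appendix B: Limitations & generalization

**Equal decoder images.** This condition cannot be removed from statement 1 of Theorem 1.

*Example 1.* Let $n=1$ and $\mathcal X=\mathbb R^2$. Take standard Gaussian noise with distribution function $\Phi$, let $f_1$ and $\tilde f_1$ be the identity, and let $q_1=\tfrac12$. Consider the two decoders

$$
g(z)=\big(\cos2\pi\Phi(z),\ \sin2\pi\Phi(z)\big),\qquad g'=-g .
$$

Each is a diffeomorphism onto the unit circle with one point removed. In both models $x$ is uniform on the circle, and $\tilde x$ is equally likely to be $x$ or an independent uniform point. Thus $p_{\mathcal M}=p_{\mathcal M'}$. But $g(0)=(-1,0)$ is not in the image of $g'$, so (E6) cannot hold.

**Regularity.** Definition 1 states explicitly that $s$ and the $\tilde f_i$ are diffeomorphisms. Ref. [1] asserts the first property in its setup and uses the second in the last step of its proof. We use differentiability only to conclude that $\varphi_i$, $h_i$ and $\tilde h_i$ are diffeomorphisms. The same proof works with homeomorphisms throughout Definitions 1 and 3, and with any atomless noise laws of full support.

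**Faithfulness and dimension.** Faithfulness enters only in (4), where it is enough that every mechanism depends on each of its parents. We did not assume that the two models have equally many variables, or that the empty intervention has positive probability.

**Perfect interventions and real-valued variables.** If the law of the new value depended on the parents, so would the right side of (3), and Step 2 would break down. If a variable took values in a circle, removing its current value would not disconnect its range, and $A_i$ would not split in two. Ref. [1] gives counterexamples to identifiability in both situations.
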